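# BISECTION SCHEDULES AND UNDECIDABLE TERMINATION IN A SIMPLICIAL METHOD FOR LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial branch-and-bound algorithm of Muu and Quy for linear programs with equilibrium constraints subdivides the dual space adaptively. To ensure convergence, its authors propose bisecting a longest edge at every $N$th iteration. We show that this safeguard fails for every $N\ge2$. For feasible problems whose relaxed feasible set is bounded and excludes the zero multiplier, a prescribed schedule of bisections guarantees convergence of all runs if and only if it has upper density one. We then show that, for each $N\ge 2$ and with lexicographic choice among longest edges, the algorithm simulates arbitrary two-counter machines on rational problems with nine dual variables. In these runs every adaptive step has a unique relaxed solution. Hence termination is undecidable for every tolerance $\varepsilon<1$, even when an optimal solution is supplied at the start, and the length of the terminating runs has no computable bound.

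*Key words and phrases.* Equilibrium constraint, simplicial branch-and-bound, radial subdivision, bisection, counter machine, undecidability.

## 1. Introduction

A linear mathematical program with equilibrium constraints (LMPEC) asks for the minimum of an affine function $f(x,y)$ over the pairs $(x,y)$ in a polyhedron $D\subseteq\mathbb R^{n+m}$ that satisfy

$$y\in C(x),\qquad (v-y)^T(Px+Qy+q)\ge0\quad\text{for all }v\in C(x),$$

where $C(x)=\{y: Ax+By+b\ge0\}$ and $b\in\mathbb R^\ell$.

Muu and Quy [11] gave two global methods that branch on the $\ell$ dual variables. Their Algorithm 2 searches a finite binary tree. Their Algorithm 1 uses a relaxation containing two copies of the dual vector, and subdivides a simplex at the midpoint of these copies. Its convergence is proved when the subdivision is *locally exhaustive* [11, Theorem 1]. According to [11, Remark 7], this hypothesis is ensured by *Rule 1*: bisect a longest edge whenever the iteration number is a multiple of a fixed integer $N$. Later global methods for related problems can be found in [10, 12].

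Mixing bisections with adaptive steps is a classical device in concave minimization [5, 13]. There the bisections turned out to be unnecessary: the simplicial algorithm converges under $\omega$-subdivision alone [8], and under generalizations of it [7]. One may therefore hope to weaken Rule 1 or to omit it. This paper determines how far that is possible.

Theorem 1 treats all schedules prescribed by iteration number, on the regular problems defined in Section 2. A schedule guarantees convergence of all runs exactly when the proportion of bisections has upper limit one. In particular, Remark 7 of [11] is incorrect for every $N\ge2$. The conditional convergence theorem of [11] is not contradicted.

The counterexamples in Theorem 1 use relaxations with many optimal solutions. Our main result, Theorem 2, removes this degeneracy and shows that the failure cannot be recognized algorithmically. With nine dual variables, any $N\ge2$, and lexicographic choice among longest edges, Algorithm 1 terminates if and only if a given counter machine halts. Otherwise its optimality gap stays at least 1. The problems themselves are easy: the inner problem is a projection onto the orthant, and a binary tree solves them with at most $2^9-1$ branchings.

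We know of no earlier published counterexample to Rule 1. The closest results in spirit show that optimization algorithms can carry out hard computations. For example, finding the solution returned by Dantzig's simplex method is PSPACE-complete [2]. We borrow two known ideas: the coding of machines by planar piecewise affine maps [1, 6], and the evaluation of such maps by parametric linear programs through differences of convex functions [4]. Our construction makes the simplices store the computation, while each scheduled bisection is spent on an expendable simplex.

Section 2 recalls the algorithm and introduces a family of problems. Section 3 characterizes the convergent schedules. Section 4 encodes a counter machine in two polyhedra, and Section 5 uses them to prove the main result.

## 2. Preliminaries

Let $\ell\ge2$ and

$$\Omega:=\{(z,x,y): (x,y)\in D,\ z\ge0,\ Ax+By+b\ge0,\ Px+Qy+q=B^Tz\}.$$

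The Kuhn–Tucker form of the LMPEC is

$$f_*:=\min\{f(x,y):(z,x,y)\in\Omega,\ z^T(Ax+By+b)=0\}.\tag{CP}$$

We call the problem *regular* if it is feasible, $\Omega$ is bounded, and $z\ne0$ throughout $\Omega$. The boundedness assumption of [11] then holds, and the zero multiplier needs no separate treatment.

Let $S_1$ be the simplex spanned by the unit vectors $e^1,\dots,e^\ell$. Write $\mathbf 1$ for the vector of ones, and put $\pi(z):=z/\mathbf 1^Tz$. The lower bound of a full-dimensional subsimplex $S\subseteq S_1$ is

$$\beta(S):=\min\{f(x,y):(z,x,y)\in\Omega,\ \pi(z)\in S,\ \lambda\in S,\ \lambda^T(Ax+By+b)=0\},\tag{RCPS}$$

with $\min\emptyset=+\infty$. It is computed by solving one linear program for each vertex $\lambda$ of $S$ [11, Lemma 1].

The *radial subdivision* of $S$ at $\omega\in S$ has one child for each vertex at which $\omega$ has a positive barycentric coordinate. The child is obtained by replacing that vertex with $\omega$.

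A *schedule* is a set $\mathcal B$ of positive integers. Rule 1 is the schedule $\{N,2N,\dots\}$.

**ALGORITHM 1** (of [11], with schedule $\mathcal B$). Fix $0\le\varepsilon<1$. Maintain a list of simplices, initially $\{S_1\}$, and the value $\alpha$ of the best known feasible point, the *incumbent*. Delete a simplex $S$ as soon as

$$\beta(S)\ge\alpha-\varepsilon(|\alpha|+1).\tag{1}$$

While no incumbent is known, delete only those with $\beta(S)=+\infty$. Stop when the list is empty.

*Iteration $k$.* Select a listed simplex $S_k$ with least bound $\beta_k$, and let $(\lambda^k,z^k,x^k,y^k)$ solve its relaxation. Replace $S_k$ by its children in the radial subdivision at

a) the midpoint of a longest edge, if $k\in\mathcal B$ (a *bisection*);

b) the point $(\lambda^k+\pi(z^k))/2$, if $k\notin\mathcal B$ (an *adaptive step*).

Bound the children and update the incumbent.

The subdivision is locally exhaustive if, along each infinite nested sequence of selected simplices, the sequences of points $\lambda^k$ and $\pi(z^k)$ have a common cluster point.

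All arithmetic is exact. The way incumbents are found will not matter. *In all our examples an optimal solution is supplied as the first incumbent*, so the algorithm only has to prove its optimality.

The examples are built with the following lemma.

**Lemma 1.** *Let $K_1,\dots,K_\ell\subseteq S_1$ be rational polytopes, possibly empty, with $e^i\in K_i$ for at least one $i$. Let $\varphi_1,\dots,\varphi_\ell$ be rational affine functions. One can compute a regular LMPEC with $m=\ell$ and $n=\ell+1$ such that:*

(i) *$f_*=\min\{\varphi_i(e^i):e^i\in K_i\}$.*

(ii) *The feasible solutions of (RCPS) correspond bijectively to the pairs $(i,z)$ for which $e^i$ is a vertex of $S$ and $z\in S\cap K_i$. Here $\lambda=e^i$, $\pi(z)=z$, and the objective value is $\varphi_i(z)$. For fixed $i$ the correspondence is affine.*

*Proof.* Put

$$Z:=\operatorname{conv}\bigcup_i\{(z,e^i,\varphi_i(z)):z\in K_i\}.$$

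Write $x=(x_0,x')\in\mathbb R\times\mathbb R^\ell$. Take $f=x_0$, $Ax+By+b=y$, $Px+Qy+q=x'+y$, and

$$D:=\{(x,y):(x'+y,\ \mathbf 1-y,\ x_0)\in Z\}.$$

Then $\Omega$ is bounded, and on it both $z=x'+y$ and $\mu:=\mathbf 1-y$ belong to $S_1$. For $\lambda\in S_1$, the number $\lambda^Ty=1-\lambda^T\mu$ vanishes exactly when $\lambda=\mu=e^i$ for some $i$. The points of $Z$ with $\mu=e^i$ are those of the $i$th set in the union. Also, $e^i$ can belong to $S$ only as a vertex. This proves (ii). Taking $\lambda=z$ gives (i). □

We call the pairs in (ii) the *pairs of $S$*. In our examples $f_*=0$, and each $\varphi_i$ is either identically zero or at most $-1$ on $K_i$. By (1), a simplex is then kept exactly when it has a pair of negative value. We call such a simplex *live*.

## 3. Schedules that guarantee convergence

Let $b_k:=|\mathcal B\cap\{1,\dots,k\}|$. The upper density of $\mathcal B$ is $\limsup b_k/k$.

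A run has *interior solutions* if each $(z^k,x^k,y^k)$ lies in the relative interior of the optimal face of the linear program obtained by fixing $\lambda=\lambda^k$. This is the kind of solution to which standard interior-point methods converge [3].

**Theorem 1.** (i) *If $\mathcal B$ has upper density one, then in every infinite run on a regular problem $\beta_k\nearrow f_*$, and some cluster point of $\{(z^k,x^k,y^k)\}$ solves (CP).*

(ii) *If $\mathcal B$ has upper density less than one, there is a regular problem with $f_*=0$ on which every run with interior solutions and an optimal first incumbent is infinite and has $\beta_k=-1$ for all $k$. For Rule 1 with any $N\ge2$ one can take $\ell=4$.*

*Proof.* (i) The bound of a child is at least that of its parent, so $\beta_k$ is nondecreasing. Let $z^*$ be an optimal multiplier. At iteration $k$, the point $\pi(z^*)$ lies in a listed or previously deleted simplex $S$, and $\beta(S)\le f_*$. If $S$ is listed, then $\beta_k\le\beta(S)$. The same holds if $S$ was deleted, because the right side of (1) never increases. Hence $\beta_k\le f_*$.

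We recall the standard fact that $\ell-1$ successive bisections reduce a diameter $d$ to at most $\sqrt3d/2$. Indeed, each new vertex is within $\sqrt3d/2$ of all the others. So, while the diameter exceeds this value, each bisection removes one of the $\ell$ original vertices.

Suppose that the diameters of the selected simplices are bounded away from zero. Then, for some $c$, no selected simplex arises from an ancestor by $c$ successive bisections. Call $S_1$ and the children of adaptive steps *seeds*. The first $k$ iterations involve at most $1+\ell(k-b_k)$ seeds, and every bisected simplex arises from a seed by fewer than $c$ bisections. Thus

$$b_k\le2^c\bigl(1+\ell(k-b_k)\bigr)\quad\text{for all }k,$$

which contradicts upper density one.

Consequently $\operatorname{diam}S_k\to0$ along a subsequence. By compactness we may assume that $(\lambda^k,z^k,x^k,y^k)$ converges along it to some $(\lambda,z,x,y)$. Since $z\ne0$, we get $\pi(z)=\lambda$, so $(z,x,y)$ is feasible for (CP). Its value is $\lim\beta_k\le f_*$, and (i) follows.

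(ii) Let $k_0+1$ be the least positive integer outside $\mathcal B$. The ratios $b_k/(k-b_k)$, $k>k_0$, are bounded. Choose $\ell\ge4$ with

$$b_k\le(\ell-3)(k-b_k)\quad\text{for all }k>k_0.\tag{2}$$

In particular $k_0\le\ell-3$. For Rule 1 with $N\ge2$, the value $\ell=4$ works. Apply Lemma 1 with

$$K_1=\dots=K_\ell=K:=\{z\in S_1:z_\ell\ge2/3\},\qquad \varphi_1=\dots=\varphi_{\ell-1}=-1,\quad\varphi_\ell=0.$$

Then $f_*=0$.

We claim that every generated vertex other than $e^\ell$ has last coordinate at most $1/2$. As long as this holds, a simplex is live exactly when its vertices include $e^\ell$ and another unit vector. Its longest edges then have length $\sqrt2$ and join unit vectors, so their midpoints satisfy the claim. An adaptive step has $\lambda^k=e^i$ with $i<\ell$, so its new vertex satisfies the claim too. The claim follows by induction.

Every simplex generated in the first $k_0$ iterations has at least three unit vectors as vertices. Those containing $e^\ell$ are live, so the list is nonempty up to iteration $k_0+1$.

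If $S_k$ is live, $S_k\cap K$ is full-dimensional. An interior solution therefore has $z^k$ in the relative interior of $S_k$. An adaptive step then produces $\ell$ children, of which $\ell-2$ retain both $\lambda^k$ and $e^\ell$. It lengthens the list by at least $\ell-3$, whereas a bisection shortens it by at most one. After iteration $k>k_0$ the list has at least

$$1+(\ell-3)(k-b_k)-(b_k-k_0)\ge1$$

members, by (2). All of them have bound $-1$. □

**Remark 1.** Rule 1 can be repaired by counting generations, as in the hybrid rules of [5, 13]: bisect each selected simplex whose depth is a multiple of $N$. The usual argument then gives local exhaustiveness.

Indeed, suppose that $\|\lambda^k-\pi(z^k)\|\ge c>0$ eventually on an infinite branch, whose diameters $d_k$ decrease to $d$. By the parallelogram law, each new vertex is within $(d_k^2-c^2/4)^{1/2}$ of all other vertices. From some stage on this is less than $d$. Every later bisection must then remove a vertex already present at that stage, which cannot happen infinitely often.

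## 4. Counter machines and a pair of polyhedra

We use machines with states $1,\dots,s$, where $s\ge2$, and two nonnegative integer counters. The initial configuration is $(1;0,0)$, and $s$ is the halting state. A step has the form

$$(\sigma;c,c')\longmapsto(\sigma^+;c',c+\Delta).$$

Here $\sigma^+$ and $\Delta\in\{-1,0,1\}$ depend only on $\sigma$ and on whether $c=0$, and $\Delta\ge0$ when $c=0$. Any two-counter machine takes this form after inserting steps that merely exchange the counters. It is undecidable whether a two-counter machine started with empty counters halts [9, Chapter 14].

Let $T\le\infty$ be the number of steps the machine makes, and put $\nu_*:=6T+5$. Let $i(\nu)$ be 1 for odd $\nu$ and 2 for even $\nu$.

**Lemma 2.** *From a machine one can compute rational polyhedra $Y_1,Y_2\subseteq\mathbb R^6$, integer vectors $\gamma^1,\gamma^2$ with entries at least 2, and an integer $L$, for which there are points $r^0=0,r^1,r^2,\dots$, indexed by the integers $0\le\nu\le\nu_*$, with these properties:*

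(i) *$r^\nu\in Y_{i(\nu)}$.*

(ii) *For $\nu\ge1$, the vector $d^\nu:=r^\nu-r^{\nu-1}$ is the unique solution of*

$$\min\{(\gamma^{i(\nu)})^Td:\ d\ge0,\ r^{\nu-1}+d\in Y_{i(\nu)}\}.\tag{3}$$

*It has exactly one nonzero coordinate, and this is at most $2L$.*

(iii) *If $T<\infty$, then $r^{\nu_*}\in Y_1\cap Y_2$.*

*Proof.* Put $J:=2s+1$ and $L:=10^4J^3$.

*Coding the machine.* Write the configuration at time $t$ as $(\sigma_t;c_{t-1},c_t)$, put $\sigma_{-1}:=1$, and define

$$\xi_t:=2\sigma_t+4^{-c_t}\in[2,J].$$

Thus $\xi_{-1}=\xi_0=3$. The point $(\xi_{t-1},\xi_t)$ lies in exactly one of the squares

$$X_p:=p+[0,1/4]^2,\qquad p\in\{2,\dots,J\}^2.$$

For that square, $\sigma_t=\lfloor p_2/2\rfloor$, and $c_{t-1}=0$ exactly when $p_1$ is odd. Call $p$ *final* if $\lfloor p_2/2\rfloor=s$. Every other $p$ determines $\sigma^+$ and $\Delta$, and we put

$$\Phi_p(a):=2\sigma^++4^{-\Delta}\bigl(a-2\lfloor p_1/2\rfloor\bigr).$$

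Then $\xi_{t+1}=\Phi_p(\xi_{t-1})$ whenever $t<T$ and $(\xi_{t-1},\xi_t)\in X_p$. Define the affine functions

$$H_p(a,a'):=4\|p\|^2+(20J-8p_1)a+(10J-8p_2)a',$$

$$E_p(a,a'):=\begin{cases}(\Phi_p(a)-a')/(2L)&\text{if }p\text{ is not final},\\ 1&\text{if }p\text{ is final}.\end{cases}$$

On $[2,J]^2$ we have $0\le H_p\le38J^2$, $|\Phi_p(a)-a'|\le5J$, and $|E_p|\le1$. If $\xi\in X_p$ and $p'\ne p$, then

$$H_{p'}(\xi)-H_p(\xi)=4\bigl(\|\xi-p'\|^2-\|\xi-p\|^2\bigr)\ge4\left(\tfrac9{16}-\tfrac1{16}\right)=2.$$

Hence, on $X_p\cap[2,J]^2$,

$$\min_{p'}H_{p'}=H_p,\qquad\min_{p'}(H_{p'}+E_{p'})=H_p+E_p.\tag{4}$$

*The polyhedra.* Consider six groups of inequalities in $v\in\mathbb R^6$:

$$\begin{aligned}
&(\mathrm I_1)\quad v_1\le H_p(v_5,v_6)\quad\text{for all }p,\\
&(\mathrm I_2)\quad v_2\le v_1+v_6,\\
&(\mathrm I_3)\quad v_3\le v_2-2v_1-v_6+H_p(v_5,v_6)+E_p(v_5,v_6)\quad\text{for all }p,\\
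&(\mathrm I_4)\quad v_4\le0,\\
&(\mathrm I_5)\quad v_5\le v_2-v_1+v_4,\\
&(\mathrm I_6)\quad v_6\le v_5+2Lv_3.
\end{aligned}$$

Indices are taken cyclically. The right side of $(\mathrm I_j)$ contains neither $v_j$ nor $v_{j+1}$. On the right sides of $(\mathrm I_1)$ and $(\mathrm I_3)$, the coefficient of $v_6$ is at least 1 and is smaller than that of $v_5$.

A *transfer of type $j$* subtracts a positive amount from $v_j$ and adds it to $v_{j+1}$. If $r_j$ is the total amount of type $j$, the resulting vector $v(r)$ is given by

$$v_j(r):=v_j^0-r_j+r_{j-1},\qquad v^0:=(L-7,0,1,0,3,3).$$

Its coordinates sum to $L$. Let $Y_1$ be the set of $r\in\mathbb R^6$ for which $v(r)$ satisfies the odd groups. Define $Y_2$ in the same way by the even groups. Direct substitution gives $0\in Y_2$.

*The sequence.* For $\nu=6t+j\le\nu_*$ with $1\le j\le6$, obtain $r^\nu$ from $r^{\nu-1}$ by the least transfer of type $j$ that makes $(\mathrm I_j)$ hold. Suppose that round $t$ starts with

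$$(v_5,v_6)=(\xi_{t-1},\xi_t)=:\xi\in X_p,$$

as round 0 does. By (4), its transfers successively leave behind the values

$$v_1=H_p(\xi),\quad v_2=H_p(\xi)+\xi_t,\quad v_3=E_p(\xi),\quad v_4=0,\quad v_5=\xi_t,$$

and, if $t<T$,

$$v_6=\xi_t+2LE_p(\xi)=\xi_{t+1}.$$

So the next round starts in the required form.

All these values are at most $40J^2$ in absolute value. Thus at each stage five coordinates obey this bound, and the remaining one is within $200J^2$ of $L$. We call the latter *large*. It is $v_1$ initially, and $v_{j+1}$ after a transfer of type $j$. In particular, each amount transferred lies in $(0,2L)$.

*Proof of* (i) *and* (iii). Outside $(\mathrm I_6)$, all coefficients are at most $21J$, and all constant terms at most $9J^2$, in absolute value. By the choice of $L$, such an inequality holds whenever the large coordinate occurs on its right side with coefficient at least 1.

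After a transfer of type $j$, group $(\mathrm I_j)$ holds by construction. The other two groups of the same parity hold for the following reasons.

| $j$ | Large coordinate | Reasons |
|---|---|---|
| 1 | $v_2$ | It occurs in $(\mathrm I_3)$ and $(\mathrm I_5)$. |
| 2 | $v_3$ | $v_4=0$, and $v_6\le J\le v_5+2Lv_3$. |
| 3 | $v_4$ | It occurs in $(\mathrm I_5)$. The variables of $(\mathrm I_1)$ are unchanged since the transfer of type 1. |
| 4 | $v_5$ | $(\mathrm I_6)$ holds since $2Lv_3\ge-5J$. The variables of $(\mathrm I_2)$ are unchanged since the transfer of type 2. |
| 5 | $v_6$ | It occurs in $(\mathrm I_1)$ and $(\mathrm I_3)$. |
| 6 | $v_1$ | It occurs in $(\mathrm I_2)$, and $v_4=0$. |

This proves (i). If $T<\infty$, then at $\nu=\nu_*$ the coordinate $v_6$ is large but less than $2L$, while $v_3=1$, $v_4=0$ and $v_5>0$. The three even groups therefore hold as well, which proves (iii).

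*Proof of* (ii). Put $M:=5L$ and

$$\gamma^i_j:=\begin{cases}M^{7-j}&\text{if }j\equiv i\pmod2,\\ M^7&\text{otherwise}.\end{cases}$$

Let the $\nu$th transfer have type $j$ and amount $\tau$, and write $\gamma=\gamma^{i(\nu)}$. Choose an inequality of $(\mathrm I_j)$ that is tight at $r^\nu$. Let $\zeta_{j'}$ be the rate at which a transfer of type $j'$ increases its slack. Then $\zeta_j=1$, and $|\zeta_{j'}|\le4L$ for all $j'$. Every feasible $d$ in (3) satisfies $\zeta^Td\ge\tau$.

If $j'>j$ has the parity of $j$, then $\zeta_{j'}\le0$. Indeed, the rate is zero for $(j,j')=(1,3),(2,4),(2,6),(4,6)$, and negative for $(1,5),(3,5)$. For every other $j'\ne j$ we have $\gamma_{j'}\ge M\gamma_j$. In both cases $\gamma_{j'}>\gamma_j\zeta_{j'}$. Consequently

$$\gamma^Td\ge\gamma_j\,\zeta^Td\ge\gamma_j\tau,$$

with equality throughout only for $d=d^\nu$. This vector is feasible by (i). □

We extend the sequence by $r^{-1}:=0$ and, if $T<\infty$, by $r^\nu:=r^{\nu_*}$ for $\nu>\nu_*$. For $\nu=0$ and for $\nu>\nu_*$, the unique solution of (3) is then $d^\nu=0$.

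## 5. Undecidability with nine dual variables

Rule 1 does not say which longest edge to take. We use the lexicographic convention:

(E) *If a simplex has at least two unit vectors as vertices, bisect the edge joining the two with the smallest indices.*

This edge is a longest one, and (E) will cover every bisection below.

**Theorem 2.** *Let $N\ge2$ and $0\le\varepsilon<1$. From a two-counter machine one can compute a regular rational LMPEC with $\ell=m=9$, $n=10$ and $f_*=0$, together with an optimal solution. Run Algorithm 1 on it with Rule 1, convention (E), and this solution as first incumbent. Then the simplex of least bound is unique at every iteration, and (RCPS) has a unique solution at every adaptive step. Moreover:*

(i) *If the machine halts after $T$ steps, the algorithm terminates. It makes $12T+12$ subdivisions if $N=2$, and $(6T+7)N$ if $N\ge3$.*

(ii) *If the machine does not halt, the algorithm does not terminate, $\beta_k\le-1$ for all $k$, and the subdivision is not locally exhaustive.*

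The run consists of three families of simplices. The relaxation of $U_\nu$ solves (3). The one nonzero coordinate of $d^\nu$ produces one extra live child $V_\nu$, which receives the next bisection. For $N\ge3$, simplices $W_j$ occupy the remaining iterations.

### Construction

Take the data of Lemma 2, write $Y_i=\{r:G^ir\le g^i\}$, and let $\bar\gamma$ be the largest entry of $\gamma^1,\gamma^2$. Put

$$\rho:=5^{-\max\{1,N-2\}},\qquad\theta:=\frac{\rho}{8\bar\gamma L},\qquad\nu_0:=\begin{cases}1&\text{if }N=2,\\0&\text{if }N\ge3.\end{cases}$$

Write points of $\mathbb R^9$ as $z=(z_1,z_2,z_3,\bar z)$ with $\bar z\in\mathbb R^6$. For $i=1,2$ define

$$h_i(z):=(2+2\rho)z_i+\kappa_iz_3+(\gamma^i)^T\bar z,$$

where $\kappa_i=1$ if $i=i(\nu_0)$, and $\kappa_i=1+2\rho$ otherwise. On $S_1$ we have

$$h_1(z)+h_2(z)=2+2\rho+\chi^T\bar z,\qquad\chi:=\gamma^1+\gamma^2-(2+2\rho)\mathbf 1\ge0.\tag{5}$$

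Set

$$K_i:=\{z\in S_1:h_i(z)=2\rho,\ G^i\bar z\le\theta z_3g^i\},\qquad\varphi_i(z):=-1-z_3\qquad(i=1,2).$$

If $N\ge3$, let $\Sigma:=\operatorname{conv}\{e^2,e^3,e^4\}$ and $h_3(z):=8z_3+5z_4$, and set

$$K_3:=\{z\in\Sigma:h_3(z)=2\},\qquad\varphi_3(z):=-1-\tfrac{2\rho}5z_4.$$

Finally let $K_9:=\{e^9\}$ and $\varphi_9:=0$. All other $K_i$ are empty.

Apply Lemma 1. Since $e^i\in K_i$ only for $i=9$, the problem has a single feasible point, and $f_*=0$. We call $-1-\varphi_i(z)$ the *gain* of a pair $(i,z)$, and $\psi(S):=-1-\beta(S)$ the gain of $S$. The algorithm selects a live simplex of largest gain.

### The three families of simplices

Define $w_{\nu_0}:=1$ and, for $\nu\ge\nu_0$,

$$\delta_\nu:=\theta w_\nu\bigl(\chi^Tr^{\nu-1}+(\gamma^{i(\nu)})^Td^\nu\bigr),\qquad w_{\nu+1}:=\frac{\rho w_\nu}{1+\delta_\nu}.$$

We have $\delta_\nu\ge0$, $w_\nu\le\rho^{\nu-\nu_0}\le5^{1-\nu}$, and $\|r^\nu\|_1\le2L\nu$. Hence

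$$\sum_\nu\delta_\nu\le4\theta\bar\gamma L\sum_{\nu\ge1}\nu5^{1-\nu}<\rho\le\tfrac15,\qquad\text{and so}\qquad\tfrac45\rho^{\nu-\nu_0}\le w_\nu\le\rho^{\nu-\nu_0}.\tag{6}$$

Put $\eta_\nu:=\rho^{\nu+1-\nu_0}$.

**Lemma 3.** *There are simplices $U_\nu$ ($\nu\ge\nu_0$) with $U_{\nu_0}=S_1$, simplices $V_\nu$ ($1\le\nu\le\nu_*$) and, if $N\ge3$, simplices $W_j$ ($j\ge2$), with the following properties.*

(i) *Their gains satisfy $\psi(U_\nu),\psi(V_\nu)\in(\eta_\nu,2\eta_\nu]$ and $\psi(W_j)=4\rho\,5^{-j}$.*

(ii) *The relaxations of $U_\nu$ and $W_j$ have unique solutions. An adaptive step has exactly these live children:*

$$U_0\to U_1,W_2;\qquad U_\nu\to U_{\nu+1},V_\nu\ \ (1\le\nu\le\nu_*);\qquad U_\nu\to U_{\nu+1}\ \ (\nu>\nu_*);\qquad W_j\to W_{j+1}.$$

(iii) *A bisection of $V_\nu$, of $W_j$, or of $U_\nu$ with $\nu\ge1$ has no live child.*

*Proof. The relaxation of $U_\nu$.* We construct inductively

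$$U_\nu=\operatorname{conv}\{e^1,e^2,u^\nu,e^4,\dots,e^9\}$$

such that, with $i=i(\nu)$ and $i'=3-i$,

$$u^\nu_3=w_\nu,\qquad\bar u^\nu=\theta w_\nu r^{\nu-1},\qquad h_{i'}(u^\nu)=1+2\rho.\tag{7}$$

The point $u^{\nu_0}:=e^3$ satisfies (7). By (5) and (7),

$$h_i(u^\nu)=1+\theta w_\nu\chi^Tr^{\nu-1}\ge1.\tag{8}$$

Let $z\in U_\nu$ have barycentric coordinates $(\tau_1,\tau_2,\tau,\bar\tau)$. In a pair of index 1 or 2 its gain is $\tau w_\nu$. If $z\in K_{i'}$, then (7) gives $\tau\le2\rho/(1+2\rho)$.

Now consider index $i$. For $\tau>0$ write $\bar\tau=\tau\theta w_\nu d$ with $d\ge0$. Then $z\in K_i$ is equivalent to

$$r^{\nu-1}+d\in Y_i,\qquad(2+2\rho)\tau_i+\tau\bigl(h_i(u^\nu)+\theta w_\nu(\gamma^i)^Td\bigr)=2\rho.$$

Since $d^\nu$ is the unique solution of (3), it follows that $\tau\le2\rho/(1+\delta_\nu)$, with equality exactly when $\tau_i=0$ and $d=d^\nu$. These values do define a point of $U_\nu$. Indeed, $h_i\ge1$ at $u^\nu,e^4,\dots,e^9$, so the remaining coordinate satisfies $\tau_{i'}\ge1-2\rho>0$.

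As $\delta_\nu<2\rho$, this pair $(i,z)$ beats every pair of index $i'$. Its gain is $2w_{\nu+1}$. A pair of index 3 requires $N\ge3$ and the vertex $e^3$, so among the $U_\nu$ it can occur only in $U_0$. There its gain is at most $2\rho/5$, whereas $2w_1=2\rho$. Thus $(i,z)$ is the unique optimum, and by (6),

$$\psi(U_\nu)=2w_{\nu+1}\in[\tfrac85\eta_\nu,2\eta_\nu].$$

The subdivision point $u^{\nu+1}:=(e^i+z)/2$ satisfies (7) for $\nu+1$. Its barycentric coordinates are positive precisely at $e^1,e^2,u^\nu$ and at those $e^{3+j}$ with $d^\nu_j>0$. Replacing $u^\nu$ gives $U_{\nu+1}$. For $1\le\nu\le\nu_*$ there is exactly one such $j$, and replacing $e^{3+j}$ defines $V_\nu$. For other $\nu$ there is none.

*The gain of $V_\nu$.* This simplex retains $e^1,e^2$ and $u^\nu$. Since $r^{\nu-1}\in Y_{i'}$, the point

$$\frac{2\rho\,u^\nu+e^i}{1+2\rho}$$

belongs to $V_\nu\cap K_{i'}$. Therefore

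$$\tfrac87\eta_\nu\le\frac{2\rho w_\nu}{1+2\rho}\le\psi(V_\nu)\le\psi(U_\nu)\le2\eta_\nu.$$

*Children that lose $e^1$ or $e^2$.* Consider a simplex whose vertices are among the unit vectors, the points $u^\nu$, and $(e^1+e^2)/2$. Suppose that it lacks $e^2$. Then it has no pair of index 2. By (7) and (8), $h_1\ge1>2\rho$ at all its vertices, so it has no pair of index 1 either. The same holds if it lacks $e^1$, and the conclusion passes to subsimplices.

No subsimplex of $U_1$ has a pair of index 3. Hence, for $\nu\ge1$, the two remaining children of $U_\nu$ are not live. By (E), a bisection of $U_\nu$ or $V_\nu$ cuts $[e^1,e^2]$, so it leaves no live child.

*The simplices $W_j$.* Let $N\ge3$. The two children of $U_0$ that lose $e^1$ or $e^2$, and their subsimplices, can be live only through index 3. Since $\Sigma$ is a face of $S_1$, a simplex meets $\Sigma$ in the convex hull of its vertices lying in $\Sigma$. The point

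$$u^1=(\tfrac12-\rho)e^1+\tfrac12e^2+\rho e^3$$

is not in $\Sigma$. So the child that loses $e^2$ meets $\Sigma$ in $[e^3,e^4]$, where $h_3\ge5$, and is not live. The child that loses $e^1$ is the first of the simplices

$$W_j:=\operatorname{conv}\{u^1,e^2,e^3,\hat u^j,e^5,\dots,e^9\},\qquad\hat u^2:=e^4,\quad\hat u^{j+1}:=\tfrac3{10}e^2+\tfrac12e^3+\tfrac15\hat u^j.$$

Here $h_3(\hat u^j)=5$ and $\hat u^j_4=5^{2-j}$. The unique maximizer of $z_4$ on $W_j\cap K_3$ is $\frac35e^2+\frac25\hat u^j$. This gives the gain $4\rho\,5^{-j}$ and the subdivision point $\hat u^{j+1}$. Replacing $\hat u^j$ gives $W_{j+1}$.

The other children of this step lose $e^2$ or $e^3$. So do the children of a bisection, since (E) selects $[e^2,e^3]$. A child without $e^3$ has no pair of index 3. In a child without $e^2$, every vertex lying in $\Sigma$ has $h_3\ge4$, so the child misses $K_3$. □

*Proof of Theorem 2.* We show by induction that $U_\nu$ is selected at iteration $\nu N-1$ for $1\le\nu\le\nu_*+1$, and that $V_\nu$ is selected at iteration $\nu N$ for $1\le\nu\le\nu_*$. Up to that point, therefore, the bisections fall exactly on the simplices $V_\nu$, and Lemma 3 describes every step.

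Since $2\eta_{\nu+1}<\eta_\nu$, the simplex $V_\nu$ has strictly larger gain than $U_{\nu+1}$. For $N=2$ the order of selection is thus $U_1,V_1,U_2,V_2,\dots$, as claimed.

For $N\ge3$ we have $\eta_\nu=\rho\,5^{-\nu(N-2)}$, so

$$\psi(W_j)\ge4\eta_\nu\ \text{ if }j\le\nu(N-2),\qquad\psi(W_j)\le\tfrac45\eta_\nu\ \text{ otherwise}.\tag{9}$$

The first $N$ iterations therefore select $U_0$, then the $N-3$ simplices $W_j$ with $2\le j\le N-2$, then $U_1$ and $V_1$. Each later block of $N$ iterations selects the next $N-2$ simplices $W_j$, then $U_\nu$, then $V_\nu$ if it exists. This proves the claim. All comparisons of gains are strict.

(i) Let $T<\infty$ and $\nu=\nu_*+1=6T+6$. At iteration $\nu N-1$, the simplex $U_\nu$ produces only $U_{\nu+1}$. If $N=2$, this child is bisected at iteration $2\nu$, and the list becomes empty.

If $N\ge3$, then by (9) iteration $\nu N$ bisects $W_{\nu(N-2)+1}$, leaving only $U_{\nu+1}$. After $N-1$ further adaptive steps, $U_{\nu+N}$ is bisected at iteration $(\nu+1)N$, and the list becomes empty.

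(ii) If $T=\infty$, the pattern continues forever, and every selected simplex has bound at most $-1$. Along the nested sequence $\{U_\nu\}$, the points $\lambda^k$ lie in $\{e^1,e^2\}$. The points $z^k$ lie in the compact set $K_1\cup K_2$, which contains neither $e^1$ nor $e^2$. So the two sequences have no common cluster point. □

**Corollary 1.** *Fix $N\ge2$ and $0\le\varepsilon<1$. It is undecidable whether Algorithm 1, with Rule 1, convention (E) and an optimal first incumbent, terminates on a given regular rational LMPEC with nine dual variables. No computable function of the input length bounds the number of iterations of all terminating runs.*

*Proof.* The first assertion follows from Theorem 2 and the undecidability of halting. A computable bound would decide termination, since one could run the algorithm for that many iterations. □

**Remark 2.** Frequent bisections do not help. Suppose that the schedule repeats $N-1\ge1$ adaptive steps followed by $c\ge1$ bisections. Replace $Y_i$ by the product of $c$ copies of itself, repeat $\gamma^i$ accordingly, and divide $\theta$ by $c$. Each nonzero $d^\nu$ then has $c$ nonzero coordinates, so the proof of Lemma 3 produces $c$ simplices in place of $V_\nu$. Their gains lie in $(\eta_\nu,2\eta_\nu]$, and they receive the next $c$ bisections in some order. If the machine halts, at most two further bisections remove the remaining live simplices. Thus Corollary 1 also holds for this schedule, with $6c+3$ dual variables.

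**Remark 3.** Remark 6 of [11] proposes stopping when the complementarity or stationarity residual is small. At a pair $(i,z)$ of Lemma 1, these residuals are $1-z_i$ and $\|z-e^i\|$. Every selected pair in our examples has $z_i\le1/3$, so both residuals stay at least $2/3$.

**Remark 4.** Theorem 1(ii) includes the empty schedule, so the purely adaptive algorithm can also fail to converge. The proof of Theorem 2 needs bisections to remove the simplices $V_\nu$. It leaves open whether termination is decidable when no bisections are made.
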